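# How Far Can an Echo Carry? Tight Bounds on Copying Random Strings with Hard-ALiBi Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Jelassi et al. (2024) showed that a two-layer Hard-ALiBi transformer whose masked heads see at most $w$ tokens can copy uniformly random strings of length about $D^{w/2}$ over $D$ letters. We determine how far this can be improved at depth $k$, when attention masks are the only source of positional information.

We first require copying to survive small, inverse-polylogarithmic perturbations of the attention logits. For fixed $k$ and $D$, the longest copyable length is then $D^{(\alpha_k+o(1))w}$, where $\alpha_2=1/2$ and $\alpha_k=k-2$ for $k\ge3$. This limit holds for every width and precision.

We then drop stability and consider polylogarithmic width, with head outputs computed exactly and rounded to $O(\log\log L)$-bit floating point at length $L$. For $w\ge2$ the longest copyable length becomes $D^{\Theta(k^2w)}$, although the masked heads together see only $O(kw)$ tokens. In both models, the original construction has the optimal exponent at depth two.

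## 1 Introduction

Copying is a basic test of whether a sequence model can use its context. Jelassi et al. (2024) proved that a state space model needs about $L\log D$ bits to copy a random string of length $L$ over $D$ letters, while a small transformer can do so by matching $n$-grams. The first result leaves little room for improvement, since a shift register with $D^L$ states copies every string of length $L$. The second comes with no matching limit.

Their transformer uses Hard-ALiBi attention. Some heads are masked to a window of at most $w$ tokens, and the others see the whole prefix with no positional encoding. It copies until some $(w-1)$-gram repeats, which happens near length $D^{(w-1)/2}$. Is this birthday bound a limit of the architecture or only of the algorithm? And what do more layers add?

Extending the same algorithm to $k$ layers gives length $D^{(k-1)(w-1)/2}$. We show that this is optimal at depth two and suboptimal from depth four on. The table lists the optimal value of $\log_D L$ for fixed $D$ and constant error. Its $o(1)$ terms are for fixed $k$ and $w\to\infty$.

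| Model | $k=2$ | $k\ge3$ |
|---|---|---|
| Stable under logit perturbations of a suitable size $1/\mathrm{polylog}\,L$; any width and precision | $(\frac12+o(1))w$ | $(k-2+o(1))w$ |
| Width $\mathrm{polylog}\,L$; exact heads rounded to $O(\log\log L)$ bits; $w\ge2$ | $(\frac12+o(1))w$ | $\Theta(k^2w)$ |

Two algorithms attain these lengths. The first numbers the occurrences of each $n$-gram, which makes repeats harmless. The second uses the random input as a clock, with each $n$-gram responsible for announcing a different time.

Both lower bounds find a long interval on which every hidden state is a fixed function of the last few letters. Pieces of that interval can then be swapped without changing anything the model generates.

## 2 Theory: Stable Copying

### 2.1 Setting

**The copy task.** Let $\mathbb D$ be an alphabet of $D\ge2$ letters. The prompt is $\mathrm{BOS},x_1,\dots,x_L,\mathrm{COPY}$, with BOS at position $0$ and $x$ uniform in $\mathbb D^L$. A model *copies* $x$ if the first $L$ tokens it generates are $x$.

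**Transformers.** The state $h_i^0$ is an embedding of token $i$. A head in layer $\ell\in\{1,\dots,k\}$ has a logit function $s(h,h')=\langle W_Qh,W_Kh'\rangle$, a value function $v(h)=W_Vh$, and a mask length $m$. At position $i$ it returns

$$
\frac{\sum_j e^{s_{ij}}\,v(h_j^{\ell-1})}{\sum_j e^{s_{ij}}},\qquad s_{ij}=s(h_i^{\ell-1},h_j^{\ell-1}),
$$

where $j$ ranges over the positions with $i-m<j\le i$. The transformer has *window* $w$ if each head is either *local* ($m\le w$) or *global* ($m=\infty$).

An MLP computes $h_i^\ell$ from $h_i^{\ell-1}$ and the head outputs. The next token is read from $h_i^k$. The *width* $d$ bounds the state dimension, the total dimension of the heads in a layer, and the size of each MLP layer.

**Precision.** A transformer has *precision* $p$ if each output coordinate of each head is computed exactly and then passed through a nondecreasing map with at most $2^p$ values. Rounding only after the attention sums follows Yang et al. (2025).

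**Remark 2.1.** Our constructions use $p$-bit floating-point weights, rounding to nearest, and ReLU MLPs with a constant number of hidden layers. Our lower bounds allow arbitrary functions as logits, values, MLPs and readout. They also allow the local heads to be replaced by any function of the last $w$ states, such as a convolution.

**Definition 2.2.** A transformer copies $x$ *$\eta$-stably* if it copies $x$ whenever arbitrary numbers in $[-\eta,\eta]$ are added to the logits $s_{ij}$ of its heads.

Throughout, $k\ge2$ and $\epsilon,\eta\in(0,1/2)$. We write

$$
\alpha_k=\max\Big\{\frac{k-1}2,\;k-2\Big\},\qquad S=kw\log_2D+\log_2(1/\epsilon).
$$

Implied constants in the four theorems are absolute.

### 2.2 Counting occurrences beats the birthday bound

**Construction: rank-based copying.** The first $k-2$ layers give each token its last $n=(k-2)(w-1)$ letters. The next layer counts how often this $n$-gram has occurred so far, separately in the input and in the output. At the fifth occurrence of an $n$-gram in the output, for example, the last layer retrieves the letter that followed its fifth occurrence in the input.

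**Guarantees.** Up to length $D^n$, all counts are polylogarithmic with high probability, so they can be read at low precision.

**Theorem 2.3.** *For all $k,w\ge2$ there is a transformer of depth $k$, window $w$, width $S^{O(1)}$ and precision $O(\log S)$ with the following property. For some $\eta=S^{-O(1)}$ and every $L\le\sqrt\epsilon\,D^{\alpha_k(w-1)}$, it copies a uniform string of length $L$ $\eta$-stably with probability at least $1-\epsilon$.*

The case $k=2$ is the algorithm of Jelassi et al. (2024).

### 2.3 Stable transformers cannot copy longer strings

After a long enough stretch, every short pattern has been seen many times. A few further occurrences change each count by a factor close to one. A small perturbation of the logits cancels this change, and the global heads then stop distinguishing nearby positions.

**Theorem 2.4.** *Suppose a transformer of depth $k$ and window $w\ge1$, of any width and precision, copies a uniform string of length $L$ $\eta$-stably with probability greater than $\epsilon$. Then*

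$$
L\le D^{\alpha_k(w-1)}\,(6/\eta)^{k-1}\,\big(kwD\log_2(1/\epsilon)\big)^{O(1)}.
$$

Taking logarithms in the two theorems gives the exact threshold.

**Corollary 2.5.** *Fix $k$, $D$ and $\epsilon$. Window $(1+o(1))\log_D(L)/\alpha_k$ suffices to copy a uniform string of length $L$ $\eta$-stably with probability $1-\epsilon$, for some $\eta=1/\mathrm{polylog}\,L$. Window $(1-o(1))\log_D(L)/\alpha_k$ is necessary for every $\eta=L^{-o(1)}$.*

## 3 Theory: Copying with Exact Rounding

A rounding boundary is a perfectly sharp comparator, so a low-precision transformer need not be stable. This changes the dependence on depth.

### 3.1 Transformers can copy lengths exponential in the square of their depth

**Construction: the input as a clock.** One low-precision query learns little about its position. However, a random string supplies $N=D^n$ different queries, and each can test a different threshold.

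We assign a threshold to each $n$-gram. In one layer, every token checks whether its position has passed its own threshold. In the next, every token retrieves the largest threshold reported as passed. This cuts the string into labeled zones, each shorter by a factor of at least about $\sqrt N$. The procedure then repeats inside every zone at once.

**Guarantees.** Half the layers build $n$-grams with $n=\Theta(kw)$. The other half run $\Theta(k)$ rounds, and rank-based copying finishes the task.

**Theorem 3.1.** *For all $k\ge48$ and $w\ge2$ there is a transformer of depth $k$, window $w$, width $S^{O(1)}$ and precision $O(\log S)$ that, for every $L\le D^{k^2(w-1)/20}$, copies a uniform string of length $L$ with probability at least $1-\epsilon$.*

### 3.2 Transformers cannot beat the square

The next bound places no restriction on the size of the weights or on the location of the rounding boundaries.

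**Theorem 3.2.** *Suppose a transformer of depth $k$, window $w\ge1$, width $d$ and precision $p$ copies a uniform string of length $L$ with probability greater than $\epsilon$. Then*

$$
L\le D^{(w-1)(k-1)(9k-17)/2}\,\big(kwDd\,2^p/\epsilon\big)^{O(k)}.
$$

At $k=2$ the first factor is $D^{(w-1)/2}$, the birthday bound.

**Corollary 3.3.** *Fix $D$ and $\epsilon$. Consider copying a uniform string of length $L$ with probability $1-\epsilon$, at width $\mathrm{polylog}\,L$ and precision $O(\log\log L)$.*

1. *At depth two, the least possible window is $(2+o(1))\log_DL$.*
2. *For $w\ge2$, it is necessary that $k^2w\ge c\log L$ and sufficient that $k^2w\ge C\log L$, for constants $c,C>0$. In particular, the optimal depth at window two is $\Theta(\sqrt{\log L})$.*
3. *For $w=1$, that is, with no positional encoding, the depth must be $\Omega(\log L/\log\log L)$.*

*Proof.* Theorem 3.2 gives $\log L=O(k^2(w-1)+k\log(kw)+k\log\log L)$. This implies the necessity in parts 2 and 3, and the case $k=2$ of the theorem implies it in part 1. Sufficiency in part 1 is Theorem 2.3.

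For sufficiency in part 2, use only enough layers and window that $k^2w$ is within a constant factor of $C\log L$. Then $S=O(\log L)$. Apply Theorem 3.1 if $k\ge48$, and the depth-two case of Theorem 2.3 otherwise. ∎

## 4 Related Work

Earlier limits on copying with transformers mostly concern repetitive inputs or generalization to unbounded lengths (Barbero et al., 2024; Huang et al., 2025). The closest is due to Guo et al. (2026). They prove that bounded-window Hard-ALiBi models fail to copy a long run of one letter and stop correctly, when attention sums are rounded after every addition. Our bounds hold for almost every string, allow exact sums, and do not require the model to stop. We know of no earlier bound matching the construction of Jelassi et al. (2024) on its own distribution.

Other resources remove these limits. At high precision, causal attention can recover absolute positions (Kazemnejad et al., 2023). Rotary encodings allow two-layer copying by position (Wen et al., 2026; Guo et al., 2026).

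Our lower bounds combine two known ideas. Restricting the input so that one layer at a time becomes constant is the method of Behle et al. (2009), which Yang et al. (2025) adapted to transformers. They choose the input adversarially, whereas we need a quantitative version for a random input. Swapping the segments between interleaved repeats is due to Ukkonen (1992). Dyer et al. (1994) found the resulting birthday threshold for reconstructing a random string from its $n$-grams. We also use the martingale decomposition of Gordin (1969).

In the constructions, recovering earlier tokens from window averages comes from Jelassi et al. (2024). Counting through the attention paid to BOS comes from Weiss et al. (2021).

## 5 Discussion

On random strings, $n$-gram matching attains the best exponent available to two Hard-ALiBi layers in both of our models. Deeper models gain from counting, and the size of the gain depends on numerical stability.

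The quadratic construction relies on accurate arithmetic inside heads and on the exponent range of floating point. Theorem 2.4 shows that no stable construction can match it at large fixed depth. We leave open the constant in front of $k^2(w-1)$, which our bounds place between $1/20$ and $9/2$ as $k$ grows. The results concern representation rather than training, and they do not cover soft ALiBi or global rotary heads.

## A Proofs: Upper Bounds

In both appendices, let $r_\ell=\ell(w-1)+1$. We use the following Chernoff bounds for a binomial variable of mean $\nu$.

- For $t\ge6\nu$, it is at least $t$ with probability at most $2^{-t}$.
- It falls below $\nu/2$, or exceeds $2\nu$, with probability at most $e^{-\nu/8}$ each.

To apply them to $n$-grams, we split the ending positions into residue classes modulo $n$. Within a class, the $n$-grams are independent.

### A.1 Technical lemmas

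By causality, it suffices to run the model on $\mathrm{BOS},x,\mathrm{COPY},x_1,\dots,x_{L-1}$. The *markers* BOS and COPY begin the *source segment* and the *copy segment*. A token's *offset* is its distance from its marker. The copy token at offset $o$ must output $x_{o+1}$.

**Numbers and states.** We use the floats $\pm M2^e$ with integers $0\le M<2^q$ and $|e|<2^q$, where $q$ is a sufficiently large multiple of $\log S$. All lengths considered satisfy $\log L=O(S^2)$. States consist of $S^{O(1)}$ bits, grouped into fields that are carried from layer to layer. Letters are stored in binary as digits $0,\dots,D-1$.

**MLPs.** The function $1-\mathrm{ReLU}(1-\mathrm{ReLU}(y))$ equals $0$ for $y\le0$ and $1$ for $y\ge1$. So an MLP can test linear inequalities that have margin $S^{-O(1)}$, and can evaluate constant-depth Boolean circuits. It restores exact bits after each layer, so errors do not accumulate.

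**Logits.** A head can use any bilinear form in the bits of two states whose coefficients have $S^{O(1)}$ binary digits. To do so, split each coefficient into powers of two and give each power its own coordinate.

In particular, a head can *match* two fields by subtracting $\Gamma$ times their Hamming distance. We take $\Gamma$ to be a power of two exceeding a large multiple of $S^2$. The total unnormalized weight of mismatches is then below any prescribed $2^{-O(S^2)}$. BOS can be given a separate logit by zeroing its other key coordinates.

**Stability.** Perturbing logits by $\eta$ changes an average of values in $[0,1]$ by at most $e^{2\eta}-1$. The next two lemmas decode only such averages, with margin $S^{-O(1)}$. They therefore hold under perturbations of some size $\eta=S^{-O(1)}$.

**Lemma A.1.** *One layer can give each token any fields of the previous $w-1$ tokens of its segment, with padding before the marker. After $\ell\ge1$ layers, each token can hold its segment and the last $r_\ell$ symbols of that segment, with both markers written as the same symbol.*

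*Proof.* A head with zero logits and mask length $m$ returns the average $A_m$ of a field. If the token $m-1$ steps back exists, its field is $mA_m-(m-1)A_{m-1}$. All entries back to the most recent marker are thus decoded correctly. The MLP overwrites the earlier entries with padding.

Each use extends the known suffix by $w-1$ symbols. In the first layer, a global head with logit $\Gamma$ on COPY detects whether COPY has appeared. ∎

**Lemma A.2.** *Let $\lambda_o$ be a label determined by $x_1,\dots,x_o$, with $\lambda_0$ a reserved value used at no other offset. Suppose each token at offset $o$ holds its segment, its own symbol, $\lambda_o$, and also $\lambda_{o-1}$ if $o\ge1$.*

*(a) If the labels are distinct, one more layer copies $x$.*

*(b) If no label occurs more than $\mu=S^{O(1)}$ times, two more layers copy $x$.*

*Proof.* (a) The copy token at offset $o$ matches $\lambda_o$ against the previous-label field of the source letters. The only match is at offset $o+1$. The head returns the bits of $x_{o+1}$, which a linear readout decodes.

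(b) Let $\rho_o=|\{1\le o'\le o:\lambda_{o'}=\lambda_o\}|$, so that $\rho_0=0$. One head attends equally to BOS and to the tokens of the current segment with label $\lambda_o$. Its value is $1$ at BOS and $0$ elsewhere. For $o\ge1$ it returns $1/(1+\rho_o)$, up to negligible error.

A second head does the same with the previous-label fields, and returns $1/(1+\rho_{o-1})$ for $o\ge2$. The possible outputs are at least $(\mu+1)^{-2}$ apart, so the MLP decodes both counts. The pairs $(\lambda_o,\rho_o)$ are distinct, and (a) applies to them. ∎

### A.2 Proof of Theorem 2.3

Let $\lambda_o$ be the last $n$ symbols of the segment, with padding. Labels that contain the marker are unique.

For $k=2$, take $n=w-1$. One layer supplies $\lambda_o$ and $\lambda_{o-1}$. Two $n$-grams at different positions agree with probability $D^{-n}$, even if they overlap. So the labels are distinct except with probability $L^2D^{-n}\le\epsilon$, and Lemma A.2(a) applies.

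For $k\ge3$, take $n=(k-2)(w-1)$. Then $k-2$ layers supply both labels. Since $L\le D^n$, each $n$-gram has expected count at most one in each residue class. Put $t=6+\lceil\log_2(nD^n/\epsilon)\rceil$. Except with probability $nD^n2^{-t}\le\epsilon$, no label occurs more than $nt$ times. Lemma A.2(b) applies. ∎

### A.3 Proof of Theorem 3.1

**Parameters.** Set

$$
n=\lfloor k/2\rfloor(w-1),\qquad N=D^n,\qquad R=\Big\lfloor\frac{\lceil k/2\rceil-3}{2}\Big\rfloor,\qquad \Lambda=N^{R/2}.
$$

For $k\ge48$ we have $\log_D\Lambda\ge(w-1)(k-1)(k-8)/16\ge k^2(w-1)/20$. We treat every $L\le\Lambda$.

Let $\delta$ be the power of two with $\ln\Lambda/(N-1)\le\delta<2\ln\Lambda/(N-1)$. Since $R\le\log_2N$ and $N\ge2^{24}$,

$$
2\delta\le 4R\ln N/N\le N^{-1/2}.
$$

Let $U$ be the least power of two above $N\Lambda$. Choose $\tau\in\{0,1/U,\dots,(U-1)/U\}$ such that

$$
|a\delta+\tau-\ln c|\ge\frac1{2U}\quad\text{for all integers }0\le a<N,\ 1\le c\le\Lambda.
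$$

Each pair $(a,c)$ excludes at most one choice, so such a $\tau$ exists. Put $\theta_a=e^{a\delta+\tau}$. Then $\theta_{N-1}\ge\Lambda$, and for each of these pairs

$$
\theta_a<c\quad\text{or}\quad\theta_a>c+\frac1{2U}.\tag{1}
$$

**Typical strings.** For $o\ge1$, let the *code* $a_o\in\{0,\dots,N-1\}$ be the last $n$ symbols read in base $D$. Markers and padding are read as zero. Put $T=\lceil\ln(2N\Lambda/\epsilon)\rceil$ and $G=nNT$. With probability at least $1-\epsilon$, both of the following hold:

- (i) Any $G$ consecutive offsets in $[1,L]$ contain every code.
- (ii) No interval of at most $3G$ offsets contains a code more than $18nT+n$ times.

For (i), the interval contains $NT$ disjoint $n$-grams, so the total failure probability is at most $N\Lambda e^{-T}\le\epsilon/2$. For (ii), fewer than $n$ offsets are padded, and the count in each residue class has mean at most $3T$. The total failure probability is at most $nN\Lambda2^{-18T}\le\epsilon/2$. Assume (i) and (ii) from now on.

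**One round.** The offsets $1,\dots,L$ are partitioned into intervals with distinct labels, called *zones*. Initially there is one zone. Let $c_o\ge1$ be the position of $o$ within its zone, and call $o$ *ripe* if $c_o>\theta_{a_o}$.

Let $b_o$ be the largest code of a ripe offset $o'\le o$ in the same zone, or $0$ if there is none. Append $b_o$ to the zone label. Since $b_o$ is nondecreasing within a zone, the new zones are again intervals. Every label depends only on $x_1,\dots,x_o$.

Suppose the old zones have length at most $Z$, and consider a new zone with value $b$. Code $N-1$ is never ripe, so $b\le N-2$. Every offset $o$ in this zone satisfies

$$
c_o\le\theta_{b+1}+G-1.
$$

Otherwise the last $G$ offsets would all lie in the old zone at positions above $\theta_{b+1}$. By (i), one of them would be ripe with code $b+1$.

If $b=0$, the new zone therefore has length at most $G+7$. If $b\ge1$, then also $\theta_b<c_o\le Z$, so its length is at most $\theta_{b+1}-\theta_b+G\le2\delta Z+G$. After $R$ rounds, every zone has length at most

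$$
N^{-R/2}L+2(G+7)\le3G.
$$

**Each round takes two layers.** The first layer tests ripeness. A global head gives BOS the logit $a_o\delta+\tau$, which is affine in the query's bits. It gives logit $0$ to the letters in the same segment and zone, and at most $-\Gamma$ to all other tokens. These other tokens have total weight $\xi<1/(2U)$.

BOS has value $1$. Every other token has value $1+\gamma$, where $1+\gamma=1+2^{1-q}$ is the next float after $1$. The exact output is

$$
1+\gamma\,\frac{c_o+\xi}{c_o+\xi+\theta_{a_o}}.
$$

By (1), this rounds to $1+\gamma$ if $o$ is ripe and to $1$ otherwise. The MLP stores $a'_o=a_o$ if $o$ is ripe, and $a'_o=0$ if not.

In the second layer, a global head gives a token with stored code $a'$ the logit $\Gamma a'-\Gamma N\Delta$. Here $\Delta$ is the Hamming distance between the two tokens' segment, marker and zone fields. The values are the bits of $a'$. Matching tokens with $a'=b_o$ exceed all other tokens by at least $\Gamma$, so the head returns $b_o$. Markers ignore both heads.

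**Finishing.** Let $\lambda_o$ be the final zone label together with $a_o$, and reserve a separate value for $\lambda_0$. By (ii), no label occurs more than $18nT+n=S^{O(1)}$ times. One layer supplies $\lambda_{o-1}$ by Lemma A.1, and Lemma A.2(b) then copies $x$. Including the layers that compute the codes, the depth is $\lfloor k/2\rfloor+2R+3\le k$. ∎

## B Proofs: Lower Bounds

### B.1 Technical lemmas

Put $r=r_{k-1}$ and

$$
Y=4r\,\lceil3D^{(r-1)/2}\rceil\,\lceil4\ln(2/\epsilon)\rceil.
$$

Call two strings of equal length, at least $r$, *equivalent* if they have the same first $r-1$ letters, the same last $r-1$ letters, and the same multiset of $r$-grams. Replacing a substring by an equivalent one permutes the $r$-grams contained in it. It leaves every other $r$-gram unchanged.

**Lemma B.1.** *The set $\mathbb D^Y$ has at most $(\epsilon/2)D^Y$ equivalence classes.*

*Proof.* Let $m=\lceil3D^{(r-1)/2}\rceil$. Divide a uniform string of length $4rm$ into four quarters, each made of $m$ blocks of length $r$. Call two blocks a *fork* if they differ in the last letter only. This has probability at least $D^{-(r-1)}/2$.

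For two given quarters, the $m^2$ fork events are pairwise independent, and their expected number is at least $9/2$. By Chebyshev's inequality, none occurs with probability at most $2/9$. So with probability at least $1/2$ there is a fork between quarters 1 and 3, and another between quarters 2 and 4. The string then has the form

$$
A\,u\,B\,v\,C\,u\,E\,v\,F,
$$

where $|u|=|v|=r-1$, and $B$ and $E$ begin with different letters.

Exchanging $B$ and $E$ gives a different string. The two are equivalent, because in both the $r$-grams are partitioned among the pieces $Au$, $uBv$, $vCu$, $uEv$ and $vF$. Hence there are at most $\frac34D^{4rm}$ classes at length $4rm$.

Equivalence is preserved by concatenation. So at length $Y$ there are at most $(3/4)^{\lceil4\ln(2/\epsilon)\rceil}D^Y\le(\epsilon/2)D^Y$ classes. ∎

**Lemma B.2.** *Let $J=(t,t+Z]\subseteq[1,L]$, with $t\ge r-1$ and $Z\ge Y+w-1$. For each $x$ in a set $\mathcal G$, fix a run of the transformer whose logits may be perturbed at positions up to $t+Z$. Suppose that:*

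1. *The states at positions up to $t$ depend only on $x_{\le t}$.*
2. *For $0\le\ell<k$ and $i\in J$, we have $h_i^\ell=F_\ell(x_{i-r_\ell+1},\dots,x_i)$, where the function $F_\ell$ depends only on $x_{\le t}$.*

*Then at most $(\epsilon/2)D^L$ strings of $\mathcal G$ are copied by their runs.*

*Proof.* Fix all letters except the first $Y$ letters of $J$. Take two equivalent fillings that both give strings in $\mathcal G$.

The two runs agree up to position $t$. In each layer $\ell<k$, they have the same multiset of states on $J$. They also have the same states at the last $w-1$ positions of $J$, since the $r$-grams ending there are not contained in the filling.

A later state depends only on the previous layer's last $w$ states and on the multiset of that layer's states so far. By induction on position and layer, all states after $J$ agree, and so do all generated tokens. At most one filling in each class is therefore copied. Lemma B.1 completes the proof. ∎

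The next lemma is used only for Theorem 3.2. It needs the following result of Chen and Shao (2004, Theorem 2.6). Let $\xi_j$ be finitely many centered random variables such that subfamilies whose indices are at least $n$ apart are independent. If their sum has variance $\sigma^2>0$, then the distribution function of $\sum_j\xi_j/\sigma$ is uniformly within $O(n^2\sigma^{-3}\sum_j\mathbb E|\xi_j|^3)$ of the standard normal one.

**Lemma B.3.** *Let $x_1,x_2,\dots$ be independent uniform letters, preceded by $n-1$ fixed letters. Let $g_i$ be the $n$-gram ending at $i$, and let $N=D^n$. For every $\phi:\mathbb D^n\to\mathbb R$ there is a function $\psi$ of the last $n-1$ letters such that*

$$
X_i=\sum_{j=1}^i\phi(g_j)-\psi(g_i)
$$

*has the following property. Let $a\in\mathbb R$, let $Z\ge2n$ and $B\ge1$ be integers, and let $b$ be independent and uniform in $\{0,\dots,B-1\}$. Then $\operatorname{sign}(X_i-a)\in\{-1,0,1\}$ is constant on $bZ\le i\le(b+1)Z$, except with probability $O(N^2B^{-1/3})$.*

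*Proof.* Let $\mu$ be the mean of $\phi$ on $\mathbb D^n$, and set

$$
\psi(g_i)=-\sum_{j=1}^{n-1}\mathbb E[\phi(g_{i+j})-\mu\mid x_{\le i}].
$$

Then $X_i=X_0+\mu i+M_i$, where $X_0$ is a constant and $M$ is a martingale with increments

$$
\xi_i=\sum_{j=0}^{n-1}\Big(\mathbb E[\phi(g_{i+j})\mid x_{\le i}]-\mathbb E[\phi(g_{i+j})\mid x_{<i}]\Big).
$$

Each $\xi_i$ is the same function of $g_i$. Let $\kappa$ be the largest absolute value of that function. If $\kappa=0$, then $X$ is affine and its sign is nonconstant on at most two of the $B$ blocks. Otherwise put $A=B^{1/6}\kappa\sqrt Z$.

*Case 1: $|\mu|Z>A$.* By Doob's inequality, $|M_i|\le A\sqrt B$ for all $i\le BZ$, except with probability $B^{-1/3}$. On this event, the sign is constant on every block that avoids the real interval

$$
\{y:|X_0+\mu y-a|\le A\sqrt B\}.
$$

This interval has length less than $2Z\sqrt B$, so it meets an $O(B^{-1/2})$ fraction of the blocks.

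*Case 2: $|\mu|Z\le A$.* Fix $b\ge1$. By Doob's inequality, $|X_i-X_{bZ}|\le2A$ throughout block $b$, except with probability $B^{-1/3}$. On this event, a change of sign requires $|X_{bZ}-a|\le2A$.

For $j\ge n$ the $n$-gram $g_j$ is uniform, so $\mathbb E\xi_j^2\ge\kappa^2/N$. Martingale increments are orthogonal, and hence

$$
\sigma^2=\operatorname{Var}M_{bZ}\ge\frac{bZ\kappa^2}{2N},\qquad\sum_{j\le bZ}\mathbb E|\xi_j|^3\le\kappa\sigma^2.
$$

The Chen–Shao bound gives

$$
\Pr\big[|X_{bZ}-a|\le2A\big]=O\Big(\frac{A+n^2\kappa}{\sigma}\Big)=O\big(n^2B^{1/6}\sqrt{N/b}\big).
$$

Average over $b$, charging $1/B$ for $b=0$. The total is $O(n^2\sqrt N\,B^{-1/3})$, and $n^2\le N^{3/2}$. ∎

### B.2 Proof of Theorem 2.4

Let $\rho=r_{k-2}$ and $B=1+\lceil4/\eta\rceil\le6/\eta$. Set

$$
Z=\max\Big\{Y+w-1,\ \big\lceil16\rho D^\rho\ln(4k\rho D^\rho/\epsilon)\big\rceil\Big\},\qquad Z_\ell=B^{k-1-\ell}Z.
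$$

We have $(r-1)/2=(k-1)(w-1)/2$ and $\rho-1=(k-2)(w-1)$, so $Z_0$ is at most the bound in the theorem. Assume $L\ge Z_0$. We show that stable copying has probability at most $\epsilon$.

For $0\le\ell<k$, let $t_\ell=L-Z_\ell$ and $I_\ell=(t_\ell,L]$. Let $\mathcal G$ contain the strings in which, for each $1\le\ell<k$, every $r_{\ell-1}$-gram ends

- at most $2Z_\ell D^{-r_{\ell-1}}$ times in $I_\ell$, and
- at least $\frac12(B-1)Z_\ell D^{-r_{\ell-1}}$ times in $I_{\ell-1}\setminus I_\ell$.

These conditions involve at most $2k\rho D^\rho$ residue-class counts, each of mean at least $Z/(2\rho D^\rho)$. The Chernoff bounds give $\Pr[\mathcal G]\ge1-\epsilon/2$.

For $x\in\mathcal G$ we build a perturbed run in which, on $I_\ell$, the state $h_i^\ell$ is a function $F_\ell$ of the last $r_\ell$ letters. For $\ell=0$ this function is the embedding.

Suppose the claim holds for $\ell-1$. For an $r_{\ell-1}$-gram $g$, let $n_g(i)$ count the positions $j\le i$ of $I_{\ell-1}$ at which $g$ ends. For $i\in I_\ell$ and each such $j$, add

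$$
\ln\frac{n_g(t_\ell)}{n_g(i)}
$$

to $s_{ij}$ in every global head of layer $\ell$. This is allowed, since $1\le n_g(i)/n_g(t_\ell)\le1+4/(B-1)\le e^\eta$.

All positions of $I_{\ell-1}$ with the same $g$ have the same state in layer $\ell-1$. So each perturbed head returns exactly what its query would obtain from positions $0,\dots,t_\ell$ alone. The query and the states read by the local heads lie in $I_{\ell-1}$, and are given by $F_{\ell-1}$. Thus $h_i^\ell$ is a function $F_\ell$ of the last $r_{\ell-1}+w-1=r_\ell$ letters.

The perturbation at position $i$ depends only on $x_{\le i}$. Hence the states up to $t_{k-1}$, and all the functions $F_\ell$, depend only on $x_{\le t_{k-1}}$. Lemma B.2 applies with $J=I_{k-1}$. A stably copied string of $\mathcal G$ must be copied by its run, so the probability of stable copying is at most $\epsilon/2+\epsilon/2$. ∎

### B.3 Proof of Theorem 3.2

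For $1\le\ell<k$, put

$$
N_\ell=D^{r_{\ell-1}},\qquad B_\ell=\Big\lceil\big(Ckd\,2^pN_\ell^3/\epsilon\big)^3\Big\rceil,
$$

where $C$ is a large absolute constant. Let $Z_{k-1}=Y+w-1$ and $Z_{\ell-1}=B_\ell Z_\ell$. Since

$$
\sum_{\ell=0}^{k-2}r_\ell=(k-1)+(w-1)\frac{(k-1)(k-2)}2,
$$

$Z_0$ is at most the bound in the theorem. Assume $L\ge Z_0$. We show that copying has probability at most $\epsilon$.

Choose independent uniform $b_\ell\in\{0,\dots,B_\ell-1\}$. Define nested intervals $I_\ell=(t_\ell,t_\ell+Z_\ell]$ by $t_0=0$ and $t_\ell=t_{\ell-1}+b_\ell Z_\ell$. We will define functions $F_\ell$ that depend only on $b_1,\dots,b_\ell$ and $x_{\le t_\ell}$.

Call level $\ell$ *frozen* if $b_1,\dots,b_\ell\ge1$ and $h_i^\ell=F_\ell(x_{i-r_\ell+1},\dots,x_i)$ for all $i\in I_\ell$. Level $0$ is frozen, with $F_0$ the embedding.

**Claim.** *The probability that level $\ell-1$ is frozen and level $\ell$ is not is at most $\epsilon/(2k)$.*

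*Proof.* Condition on $b_1,\dots,b_{\ell-1}\ge1$ and on $x_{\le t_{\ell-1}}$. This fixes $F_{\ell-1}$ and all states up to position $t_{\ell-1}$. We do not condition on level $\ell-1$ being frozen, so the later letters remain independent and uniform. Write $g_i$ for the $r_{\ell-1}$-gram ending at $i$.

The rounded value of a coordinate is determined by the signs of its differences from at most $2^p$ breakpoints. Fix an output coordinate of a global head in layer $\ell$, a breakpoint $\theta$, and an $r_{\ell-1}$-gram $u$. There are at most $d\,2^pN_\ell$ such triples. Writing $v$ for that coordinate of the value, define

$$
\Phi(h)=e^{s(F_{\ell-1}(u),h)}\,(v(h)-\theta),\qquad
P=\sum_{j\le t_{\ell-1}}\Phi(h_j^{\ell-1}),\qquad
\phi=\Phi\circ F_{\ell-1}.
$$

Take $X$ and $\psi$ from Lemma B.3, with the sum starting after position $t_{\ell-1}$. Suppose level $\ell-1$ is frozen, $i\in I_{\ell-1}$ and $g_i=u$. Then the exact coordinate at $i$, minus $\theta$, has the same sign as

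$$
P+\sum_{t_{\ell-1}<j\le i}\phi(g_j)=X_i+P+\psi(u).
$$

Apply Lemma B.3 with $a=-P-\psi(u)$ to each triple. Except with probability

$$
\frac1{B_\ell}+O\big(d\,2^pN_\ell^3B_\ell^{-1/3}\big)\le\frac\epsilon{2k},
$$

we have $b_\ell\ge1$, and for every triple the sign of $X_i+P+\psi(u)$ is constant on $[t_\ell,t_\ell+Z_\ell]$.

The signs at $t_\ell$ are determined by $x_{\le t_\ell}$. They specify rounded global outputs for each $u$; if the signs for some $u$ are inconsistent, use an arbitrary fixed output. Define $F_\ell$ by applying layer $\ell$ to these outputs and to the $w$ local states given by $F_{\ell-1}$.

When $b_\ell\ge1$, the local windows of positions in $I_\ell$ lie inside $I_{\ell-1}$. So outside the exceptional event, level $\ell$ is frozen whenever level $\ell-1$ is. This proves the claim.

By the claim, all levels $0,\dots,k-1$ are frozen with probability at least $1-\epsilon/2$. Fix $b_1,\dots,b_{k-1}$ for which this holds over $x$ alone, and let $\mathcal G$ be the set of strings on which all levels are frozen. Lemma B.2 applies to the unperturbed runs with $J=I_{k-1}$. The probability of copying is at most $\epsilon/2+\epsilon/2=\epsilon$. ∎
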